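# Sharp Complexity of Adam-Type Bilevel Optimization with a Small Stabilizer under Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamBO (Gong, Hao and Liu, 2025) solves stochastic bilevel problems by running Adam at the upper level and SGD at the lower level. Its reported oracle complexity is $\widetilde O(\lambda^{-2}\epsilon^{-4})$, where $\lambda$ is the stabilizer in Adam's denominator. Improving the dependence on $\lambda$ was left open. We remove the polynomial dependence and determine the resulting complexity up to logarithms. With batch size $B\le\epsilon^{-2}$, upper-level dimension $d\le1/\epsilon$ and small $\lambda$, it is
$$\widetilde\Theta\Big(\frac{d}{B\epsilon^{6}}\big(1+\sqrt{d/B}\big)\Big).$$
The best batch size therefore gives $\widetilde\Theta(d\epsilon^{-4})$. The original single-sample method has complexity $\widetilde\Theta(d^{3/2}\epsilon^{-6})$, which separates it from single-level Adam already for $d=2$. We also prove the dimension-free bound $\widetilde O(\epsilon^{-4}+\lambda^{-2}\epsilon^{-2})$. The main tool is an averaged potential lemma: the bias caused by lower-level SGD is a gradient field up to a second-order error.

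## 1 Introduction

Adam (Kingma and Ba, 2014) divides its momentum by $\sqrt{\hat v_t}+\lambda$. The default is $\lambda=10^{-8}$, so a guarantee that grows polynomially in $1/\lambda$ says little about the method as it is used. For single-level problems this growth can be made logarithmic, at the price of dimension factors and with no loss in the rate $\epsilon^{-4}$ (Défossez et al., 2020).

Gong, Hao and Liu (2025) extended Adam to the problem
$$\min_{x\in\mathbb R^{d}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),$$
where $g$ is strongly convex in $y$, and $f$ is nonconvex with unbounded smoothness. They report a factor $\lambda^{-2}$ in the complexity of their algorithm, AdamBO, and leave its improvement to future work. This raises a question: **Can AdamBO converge without a polynomial price in $1/\lambda$, and at what rate?**

It can, but the rate depends on the batch size. Adam normalizes a small, slowly varying lower-level error into a step of full length, and this changes the exponent of $\epsilon$. Our contributions are as follows.

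- We prove the complexity bound $\widetilde O\big(\frac d{B\epsilon^6}(1+\sqrt{d/B})\big)$, in which $\lambda$ appears only inside logarithms. We also prove the dimension-free bound $\widetilde O(\epsilon^{-4}+B^{-1}\lambda^{-2}\epsilon^{-4})$.
- We show that the first bound is sharp in $\epsilon$, $d$ and $B$ when $\lambda\le\epsilon^2/d$.
- We prove an averaged potential lemma for the hypergradient bias. It does not involve the upper-level optimizer, so it can be used with other methods.

## 2 Related Work

**Convergence Analysis of Adam.** Guo et al. (2021) and Li et al. (2023) treat the momentum as a gradient estimate and obtain dimension-free bounds that are polynomial in $1/\lambda$. Our dimension-free bound follows their approach. Large batches were used earlier by Zaheer et al. (2018). Dimension-dependent analyses with rate $\epsilon^{-4}$ include Défossez et al. (2020), Wang et al. (2023), Hong and Lin (2024) and Jin et al. (2026). These require conditionally unbiased gradients, which AdamBO does not have.

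**Bilevel Optimization.** Ghadimi and Wang (2018) gave non-asymptotic guarantees using a Neumann series estimator. The closest work is Gong et al. (2025), and we know of no later improvement of its theorem. Gu et al. (2026) prove an $\epsilon^{-6}$ lower bound for oracles without second-order information. It does not apply here, because AdamBO uses Hessian-vector products.

**Relaxed Smoothness.** The condition is due to Zhang et al. (2020). Hao et al. (2024) and Gong et al. (2024) obtain $\widetilde O(\epsilon^{-4})$ for its bilevel version with normalized momentum, which has neither coordinate-wise step sizes nor a stabilizer.

## 3 Preliminaries, Notations and Problem Setup

Squares, roots and quotients of vectors act coordinate-wise, and $\|w\|_H^2=w^\top Hw$. Let $f=\mathbb E F(\cdot;\xi)$ and $g=\mathbb E G(\cdot;\zeta)$. We normalize $\inf\Phi=0$ and put $\Delta=\Phi(x_1)$.

The letter $C$ denotes constants that depend only on the constants in the assumptions below, on $\Delta$, and on $\|y_{\rm init}-y^*(x_1)\|$. Tildes hide such constants and powers of $\ln(1/(\epsilon\delta\lambda))$. They never hide a dimension.

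**Definition 3.1** (Hao et al., 2024). Let $r=(L_{x,1}^2+L_{y,1}^2)^{-1/2}$. The function $f$ is $(L_{x,0},L_{x,1},L_{y,0},L_{y,1})$-smooth if $\|w-w'\|\le r$ implies
$$\|\nabla_if(w)-\nabla_if(w')\|\le(L_{i,0}+L_{i,1}\|\nabla_if(w)\|)\|w-w'\|,\qquad i\in\{x,y\}.$$

**Assumption 3.2.** (i) $f$ is $C^1$ and satisfies Definition 3.1. (ii) $\|\nabla_yf(x,y^*(x))\|\le l_{f,0}$. (iii) $g$ is $C^2$, jointly $l$-smooth, and $\mu$-strongly convex in $y$. (iv) $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $l_{g,2}$-Lipschitz. (v) $\Phi$ is bounded below.

**Assumption 3.3.** The stochastic derivatives are unbiased. The errors of $\nabla_xF$ and $\nabla_yF$ have norm at most $\sigma_f$, and those of $\nabla^2_{xy}G$ and $\nabla^2_{yy}G$ have norm at most $\sigma_{g,2}$. Also, $\Pr(\|\nabla_yG-\nabla_yg\|\ge s)\le2e^{-2s^2/\sigma_{g,1}^2}$.

**Assumption 3.4.** Every $G(\cdot;\zeta)$ satisfies Assumption 3.2(iii).

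**Remark:** Assumptions 3.2 and 3.3 are those of Gong et al. (2025). They do not list strong convexity of the samples, but the proof of their Lemma B.12 uses it in the form $\|I-\nabla^2_{yy}G/l\|\le1-\mu/l$. We do not need their samplewise Lipschitz conditions on $\nabla_yF$ and $\nabla^2G$.

Put $\kappa=l/\mu$ and
$$\omega(x,y)=[\nabla^2_{yy}g]^{-1}\nabla_yf,\qquad h(x,y)=\nabla_xf-\nabla^2_{xy}g\;\omega(x,y).$$
Then $\nabla\Phi(x)=h(x,y^*(x))$. With independent samples, the hypergradient estimator is
$$\hat\nabla\phi=\nabla_xF(\xi)-\nabla^2_{xy}G(\zeta^{(0)})\,P\,\nabla_yF(\xi),\qquad P=\frac1l\sum_{k=0}^{Q-1}\prod_{j=1}^k\Big(I-\frac{\nabla^2_{yy}G(\zeta^{(k,j)})}l\Big).$$

## 4 AdamBO and Convergence Analysis

### 4.1 Algorithm Design and Technique Overview

**Algorithm Design.** Algorithm 1 is AdamBO with a batch size. The case $B=1$ is the original method.

> **Algorithm 1: AdamBO with batch size $B$**
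>
> Obtain $y_1$ from $y_{\rm init}$ by $T_0$ steps of line 1 with $x$ fixed at $x_1$. Set $m_0=v_0=0$. For $t=1,\dots,T$, using fresh samples:
>
> 1. $y_{t+1}=y_t-\frac\gamma B\sum_{i=1}^B\nabla_yG(x_t,y_t;\zeta_{t,i})$
> 2. $\hat g_t=$ the mean of $B$ independent copies of $\hat\nabla\phi(x_t,y_t)$
> 3. $m_t=(1-\beta)m_{t-1}+\beta\hat g_t$ and $v_t=(1-\beta_{\rm sq})v_{t-1}+\beta_{\rm sq}\hat g_t^2$
> 4. $\hat m_t=m_t/(1-(1-\beta)^t)$ and $\hat v_t=v_t/(1-(1-\beta_{\rm sq})^t)$
> 5. $x_{t+1}=x_t-\eta u_t$, where $u_t=\hat m_t/(\sqrt{\hat v_t}+\lambda)$

**Main Challenges.** Lower-level SGD has error of order $\sqrt q$, where $q\asymp\gamma/B$. Charging this error by its norm costs either $\eta q/\lambda$ or $\eta\sqrt{qd}$ per step. The first is polynomial in $1/\lambda$, and the second is too large for the sharp rate. The error is also correlated over about $1/\gamma$ steps, and it is correlated with Adam's denominator.

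**Technique Overview.** We average over the stationary law of lower-level SGD. The averaged estimator is the gradient of a nearby objective up to an error $O(q)$, which replaces $O(\sqrt q)$. We handle the correlations by conditioning on the state one mixing time earlier. We remove $1/\lambda$ through the identity
$$u_t=\frac{\hat m_t+\rho u_t}{\sqrt{\hat v_t}+\lambda+\rho},\tag{1}$$
which introduces a stabilizer $\rho$ that exists only in the analysis.

### 4.2 Main Results

Let $c>0$ be a sufficiently small problem-dependent constant. The constants $C$ do not depend on $c$. Define
$$\iota=\ln\frac e{c\lambda\delta\epsilon},\qquad\theta=\frac c{\iota^3},\qquad\varepsilon=\theta^2\epsilon,\qquad\sigma=B^{-1/2},\qquad\Lambda=\sigma+\lambda.$$
We use two tunings:
$$\text{(I)}\quad\rho=\lambda,\quad q=\frac{\varepsilon^2\lambda}\Lambda;\qquad\qquad\text{(II)}\quad\rho=\frac{\varepsilon^2}{d\Lambda},\quad q=\frac{\varepsilon^2}{1+\Lambda\sqrt d}.$$
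In both, set
$$\gamma=\frac{Bq}{2l},\quad\beta=\mu\gamma,\quad\eta=\theta\beta\rho,\quad T=4\Big\lceil\frac\Lambda{\beta\rho\varepsilon^2}\Big\rceil,\quad\beta_{\rm sq}=\frac{8\iota}T,$$
$$T_0=N=\lceil2\beta^{-1}\ln(e/q)\rceil,\qquad Q=\lceil\kappa\ln(e/q)\rceil.$$

**Theorem 4.1.** Let Assumptions 3.2–3.4 hold, and let $\epsilon,\delta\in(0,1)$, $\lambda\in(0,1]$ and $1\le B\le\epsilon^{-2}$. For tuning II, assume also that $\epsilon\le1/d$ and $\lambda\le B^{-1/2}$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\frac2T\sum_{t=T/2+1}^T\|\nabla\Phi(x_t)\|\le\epsilon.$$
If $B=1$, it also satisfies $\frac1T\sum_{t=1}^T\|\nabla\Phi(x_t)\|^2\le\epsilon^2$. The oracle complexities are
$$\text{(I)}\quad\widetilde O\Big(\frac1{\epsilon^4}+\frac1{B\lambda^2\epsilon^4}\Big),\qquad\qquad\text{(II)}\quad\widetilde O\Big(\frac d{B\epsilon^6}\big(1+\sqrt{d/B}\big)\Big).$$

**Remark 1:** With $B=\lfloor\epsilon^{-2}\rfloor$, the two bounds become $\widetilde O(\epsilon^{-4}+\lambda^{-2}\epsilon^{-2})$ and $\widetilde O(d\epsilon^{-4})$. Gong et al. (2025) report $\widetilde O(\lambda^{-2}\epsilon^{-4})$. The explicit choices in their Theorem D.12, namely $\beta\lesssim\lambda\epsilon^2$ and $\eta\lesssim\lambda^{3/2}\beta$, give $\lambda^{-5/2}$.

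**Remark 2:** If $\lambda>B^{-1/2}$, bound I is $\widetilde O(\epsilon^{-4})$, so bound II is attained for every $\lambda\in(0,1]$. If $\epsilon>1/d$, one can run tuning II with accuracy $1/d$, at a cost of $\widetilde O(\mathrm{poly}(d))$.

**Theorem 4.2.** There are absolute constants $\epsilon_0,C_0>0$ with the following property. Let $d\ge2$, $\epsilon\le\min\{\epsilon_0,1/d\}$ and $0<\lambda\le\epsilon^2/d$. Fix any $B,Q\ge1$, $T_0\ge0$, $\eta>0$ and $\gamma,\beta,\beta_{\rm sq}\in(0,1]$, with $\beta_{\rm sq}\le\beta$ if $B>1$. Put $\bar B=\min\{B,\epsilon^{-2}\}$.

There are an instance satisfying Assumptions 3.2–3.4 and an initial point, with all problem constants absolute, on which Algorithm 1 with probability at least $1/2$ needs
$$\frac1{C_0\ln^9(1/\epsilon)}\cdot\frac d{\bar B\epsilon^6}\Big(1+\sqrt{d/\bar B}\Big)$$
or more oracle calls to produce an iterate with $\|\nabla\Phi(x_t)\|\le\epsilon$.

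**Remark 3:** Bound II is therefore sharp, and no batch size improves on $d\epsilon^{-4}$ beyond logarithms. Taking $B=1$, $d=2$ and $\lambda=\epsilon^2/2$ shows that the original method admits no bound $\mathrm{poly}(d)\lambda^{-a}\epsilon^{-4}$ with $a<1$.

The hard instances satisfy all assumptions of Gong et al. (2025). They have $l\ge2$, so the range $\gamma\le1$ contains the stable range $\gamma\le2/l$. Some of them use a large $d_y$, on which the upper bounds do not depend.

### 4.3 Proof Sketch

A cutoff argument (Appendix A.3) reduces Theorem 4.1 to the case where $\nabla f$ is bounded and Lipschitz. The lemmas in this section concern that case.

#### 4.3.1 Averaged Potential Lemma

For fixed $x$, line 1 of Algorithm 1 is a Markov chain, a viewpoint taken from Dieuleveut et al. (2020). Let $\pi_x$ be its stationary law, and define
$$\bar\Phi(x)=\mathbb E_{Y\sim\pi_x}f(x,Y),\qquad\bar h(x)=\mathbb E_{Y\sim\pi_x}h(x,Y).$$

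**Lemma 4.3 (Averaged Potential).** The field $\bar h$ is bounded by $C$ and is $C$-Lipschitz. Moreover, $|\bar\Phi-\Phi|+\|\bar h-\nabla\Phi\|\le C\sqrt q$, and for all $x,u$,
$$|\bar\Phi(x+u)-\bar\Phi(x)-\langle\bar h(x),u\rangle|\le C(q\|u\|+\|u\|^2).$$

**Remark:** The bias can be as large as $\sqrt q$, but only a part of size $q$ can do net work along a trajectory. Case 4 of Appendix D shows that this part does occur.

#### 4.3.2 Applications of the Lemma and Remaining Proof

Let $\mathcal F_t$ be generated by all samples drawn before step $t$, and let $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. Write
$$y_t^*=y^*(x_t),\qquad\nabla_t=\nabla\Phi(x_t),\qquad s_t=\|x_{t+1}-x_t\|,\qquad D_t=\sum_{j=\max\{1,t-N\}}^ts_j.$$

**Lemma 4.4 (Delayed Decomposition).** For $N<t\le T$ we can write
$$\hat m_t=\bar h(x_{t-N})+e_t+R_t.$$
Here $e_t$ is $\mathcal F_{t+1}$-measurable, and it is centered and $C\sqrt q$-sub-Gaussian given $\mathcal F_{t-N}$. On an event $\mathcal E$ of probability at least $1-\delta/2$, for all $t\le T$ where they are defined,
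$$\|e_t\|\le C\sqrt{q\iota},\qquad\|R_t\|\le C(q+D_t),$$
$$\|y_t-y_t^*\|<r/2,\qquad\|\hat g_t-\nabla_t\|\le C(\sigma\sqrt\iota+D_t).$$

**Lemma 4.5 (Descent).** Let $A_t=\Lambda^2+\sum_i\hat v_{t,i}$. With probability at least $1-\delta$, the event $\mathcal E$ holds, $\Phi(x_t)<\Delta+1$ for all $t\le T$, and
$$\sum_{t\le T}D_t^2\le CT\varepsilon^2,\qquad\sum_{t=N+1}^T\frac{\|\nabla_t\|^2}{\sqrt{A_t}}\le\frac{CT\varepsilon^2}{\theta\Lambda}.$$

It remains to show that $\sqrt{A_t}$ is $\widetilde O(\Lambda)$ on average over the second half of the run. Appendices A–C give the full proof, and Appendix D proves Theorem 4.2.

## 5 Conclusion

AdamBO converges with only logarithmic dependence on its stabilizer. For small $\lambda$, its complexity falls from $\widetilde\Theta(d^{3/2}\epsilon^{-6})$ with single samples to $\widetilde\Theta(d\epsilon^{-4})$ with the best batch size. The lower bound is specific to AdamBO, and the matching range is $\epsilon\le1/d$, $\lambda\le\epsilon^2/d$. We do not claim that the dimension-free bound is sharp.

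## Appendix A: Technical Lemmas

### A.1 Useful Algebraic Facts

Let $\alpha_t=\beta/(1-(1-\beta)^t)$ and $a_{t,j}=\alpha_t(1-\beta)^{t-j}$. Then
$$\hat m_t=\sum_{j=1}^ta_{t,j}\hat g_j,\qquad\sum_{j=1}^ta_{t,j}=1,\qquad\beta\le\alpha_t\le\beta+1/t.$$
The last inequality follows from $\alpha_t=\beta+\alpha_t(1-\beta)^t$ and $t(1-\beta)^t\le1/\alpha_t$. Define $\alpha_t^{\rm sq}$ and $a^{\rm sq}_{t,j}$ from $\beta_{\rm sq}$ in the same way. With $\hat v_0=0$, we have $\hat v_t=(1-\alpha_t^{\rm sq})\hat v_{t-1}+\alpha_t^{\rm sq}\hat g_t^2$.

Both tunings satisfy
$$q\le\varepsilon^2\le\sigma^2,\quad\gamma l\le\tfrac12,\quad\beta\sigma^2\le q,\quad1\le N\beta\le C\iota,\quad e^{-N\beta/2}\le q,\quad\ln T\le C\iota.$$
Since $\rho\le\Lambda$, they also satisfy $\beta T\ge\varepsilon^{-2}\ge\iota/c$. Hence $N\le T/4$ and $\beta_{\rm sq}\le\beta/2$. Finally, Cauchy–Schwarz gives
$$\sum_{t\le k}D_t^2\le(N+1)^2\sum_{t\le k}s_t^2\le\frac{C\iota^2}{\beta^2}\sum_{t\le k}s_t^2.\tag{2}$$

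### A.2 Probabilistic Lemmas

Call a random vector $X$ *$s$-sub-Gaussian* if $\mathbb E e^{\|X\|^2/s^2}\le e$. The least such $s$ is a norm. Up to an absolute factor in $s$, the property is equivalent to a Gaussian tail bound on $\|X\|$. We use three known facts, whose constants do not depend on the dimension.

- **(P1)** A sum of martingale differences that are conditionally $s_j$-sub-Gaussian, with $s_j$ deterministic, is $C(\sum s_j^2)^{1/2}$-sub-Gaussian (Juditsky and Nemirovski, 2008).
- **(P2)** A centered $s$-sub-Gaussian vector satisfies $\mathbb E e^{\langle p,X\rangle}\le e^{s^2\|p\|^2}$.
- **(P3)** Run SGD with step $\gamma\le1/(2l)$ and centered $s$-sub-Gaussian noise on a $\mu$-strongly convex, $l$-smooth function, starting at its minimizer. The error of each iterate is $Cs\sqrt{\gamma/\mu}$-sub-Gaussian (Cutler et al., 2023, Theorem 30, with zero drift).

By (P1), the batch noise in line 1 of Algorithm 1 is $C\sigma$-sub-Gaussian.

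### A.3 Auxiliary Lemmas for Bilevel Optimization

Under Assumption 3.2, the following hold (Hao et al., 2024, Lemmas 8–9; Gong et al., 2025, Lemma D.1):

- $y^*$ is $\kappa$-Lipschitz, and $\|\nabla_xf(x,y^*(x))\|\le\|\nabla\Phi(x)\|+\kappa l_{f,0}$.
- $\|\nabla\Phi(x)-\nabla\Phi(x')\|\le C(1+\|\nabla\Phi(x)\|)\|x-x'\|$ whenever $\|x-x'\|\le1/C$.
- $\|\nabla\Phi\|^2\le C(1+\|\nabla\Phi\|)\Phi$.

The Jacobian $-[\nabla^2_{yy}g]^{-1}(\nabla^2_{xy}g)^\top$ of $y^*$ is also bounded and Lipschitz. As in Li et al. (2023), we confine the run to a sublevel set.

**Lemma A.1.** It suffices to prove Theorem 4.1 when $\nabla f$ is bounded by $C$ and $C$-Lipschitz, provided that on the success event
$$\Phi(x_t)<\Delta+1\quad\text{and}\quad\|y_t-y_t^*\|<r/2\qquad\text{for all }t\le T.\tag{3}$$

*Proof.* Let $U=\{(x,y):\Phi(x)<\Delta+3,\ \|y-y^*(x)\|<r\}$. By the facts above and Definition 3.1, the quantities $f$, $\nabla f$ and $\nabla\Phi$ are bounded by $C$ on $U$, and both gradients are locally $C$-Lipschitz there.

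Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Set
$$\Psi=\vartheta(\Phi(x)-\Delta)\,\vartheta\big(4\|y-y^*(x)\|^2/r^2\big),\qquad\tilde f=\Psi f+(1-\Psi)(\Delta+1),$$
and let $\tilde F=F+\tilde f-f$, which has the same noise as $F$. The support of $\Psi$ is a closed subset of $U$, so $\nabla\tilde f$ is globally bounded and $C$-Lipschitz.

The new objective $\tilde\Phi$ is nonnegative, and $\tilde\Phi<\Delta+1$ exactly where $\Phi<\Delta+1$. On the open set described by (3), we have $\tilde f=f$ and $\tilde\Phi=\Phi$. If the modified run satisfies (3), then by induction it coincides with the original run on the same samples. ∎

We work in this case throughout Appendices B and C. Then $h$, $\omega$ and $\nabla\Phi$ are bounded and $C$-Lipschitz. Summing geometric series gives $\|P\|\le1/\mu$ and $\|\mathbb EP-[\nabla^2_{yy}g]^{-1}\|\le(1-1/\kappa)^Q/\mu$. Hence
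$$\hat g_t=h(x_t,y_t)+b_t+\nu_t,\qquad\|\hat g_t\|\le C,\qquad\|b_t\|\le Cq,\tag{4}$$
where $\nu_t$ is centered and, by (P1), $C\sigma$-sub-Gaussian given $\mathcal F_t$.

## Appendix B: Proof of the Averaged Potential Lemma (Lemma 4.3)

**Stationary coupling.** Let $S_x(y)$ denote one lower-level step. For a common batch, Assumption 3.4 gives
$$\|S_x(y)-S_{x'}(y')\|\le(1-\beta)\|y-y'\|+\gamma l\|x-x'\|.\tag{5}$$
Let $x'=x+u$, and drive the chains at $x$ and $x'$ with the same batches. By (5), each chain and the pair are strict contractions in Wasserstein-2 distance. So the pair has a unique stationary law with finite second moment, and its marginals are $\pi_x$ and $\pi_{x'}$.

Let $(Y,Y')$ have this law. The closed set $\{\|y-y'\|\le\kappa\|u\|\}$ is invariant by (5), so $\|Y'-Y\|\le\kappa\|u\|$ almost surely.

Write $y^*=y^*(x)$. Stationarity of the first two moments gives
$$\mathbb E\nabla_yg(x,Y)=0,\qquad\mathbb E\|Y-y^*\|^2\le(1-\beta)^2\mathbb E\|Y-y^*\|^2+C\gamma^2/B.$$
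Thus $\mathbb E\|Y-y^*\|^2\le Cq$. These facts prove every claim except the last inequality.

**The residual varies slowly.** Let $A=\nabla^2_{yy}g(x,y^*)$ and
$$p=\nabla_yg(x',Y')-\nabla_yg(x,Y),\qquad w=\nabla^2_{xy}g(x,y^*)^\top u+A(Y'-Y).$$
Then $\mathbb Ep=0$. Assumption 3.2(iv) gives $\|p-w\|\le C\|u\|(\|Y-y^*\|+\|u\|)$.

One step of the pair replaces $w$ by $w-\gamma A\hat p$, where $\hat p$ is the batch estimate of $p$. Given $(Y,Y')$, this estimate has mean $p$ and variance at most $C\|u\|^2/B$, by Assumption 3.4. The step leaves $\mathbb E\langle w,A^{-1}w\rangle$ unchanged, so
$$2\mathbb E\langle w,p\rangle=\gamma\,\mathbb E\langle\hat p,A\hat p\rangle\le\tfrac12\mathbb E\|p\|^2+Cq\|u\|^2.$$
Since $\|p\|^2\le2\langle w,p\rangle+\|p-w\|^2$, we obtain
$$\mathbb E\|p\|^2\le C\|u\|^2(q+\|u\|^2).\tag{6}$$

**Final bound.** Expand at $(x,Y)$, with all derivatives evaluated there:
$$f(x',Y')-f(x,Y)=\langle\nabla_xf,u\rangle+\langle\nabla_yf,Y'-Y\rangle+O(\|u\|^2),$$
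$$\langle\omega(x,Y),p\rangle=\langle\nabla^2_{xy}g\,\omega(x,Y),u\rangle+\langle\nabla_yf,Y'-Y\rangle+O(\|u\|^2).$$
Subtracting and taking expectations gives
$$\bar\Phi(x')-\bar\Phi(x)-\langle\bar h(x),u\rangle=\mathbb E\langle\omega(x,Y)-\omega(x,y^*),p\rangle+O(\|u\|^2),$$
where we used $\mathbb Ep=0$. By Cauchy–Schwarz and (6), the expectation has absolute value at most $C\sqrt q\,\|u\|(\sqrt q+\|u\|)$. ∎

## Appendix C: Convergence Analysis of AdamBO

### C.1 Auxiliary Lemmas

In tuning I, let $H_t=\mathrm{diag}(\sqrt{\hat v_t}+\lambda)^{-1}$. In tuning II, let $H_t=\mathrm{diag}(\sqrt{\hat v_t}+\lambda+\rho)^{-1}$, and note that $\rho\le\sigma$. In both cases,
$$I/(2\sqrt{A_t})\preceq H_t\preceq I/\rho.\tag{7}$$

The next lemma uses the logarithmic sum of Défossez et al. (2020) and a variation bound in the style of Chen et al. (2019).

**Lemma C.1.** In tuning I, $s_t\le C\theta\beta$. In tuning II,
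$$\sum_{t\le T}s_t^2\le C\theta^2\beta,\qquad\sum_{t\le T}\|H_t-H_{t-1}\|\le Cd\iota/\rho.$$
In both tunings, $D_t\le C\theta\iota$, and $\Phi(x_t)\le\Delta+C\theta\iota$ for $t\le N+1$.

*Proof.* In tuning I, $s_t\le C\eta/\lambda=C\theta\beta$.

In tuning II, fix a coordinate and omit its index. Let $W_t=\lambda^2+\sum_{j\le t}(1-\beta_{\rm sq})^{t-j}\hat g_j^2$. For $j\le t$,
$$\hat v_t+\lambda^2\ge\alpha_t^{\rm sq}(1-\beta_{\rm sq})^{t-j}W_j,\qquad\alpha_t/\alpha_t^{\rm sq}\le\beta/\beta_{\rm sq}.$$
Jensen's inequality and $\beta_{\rm sq}\le\beta/2$ now give
$$\sum_tu_t^2\le\frac\beta{\beta_{\rm sq}}\sum_j\frac{\hat g_j^2}{W_j}\sum_{t\ge j}\Big(\frac{1-\beta}{1-\beta_{\rm sq}}\Big)^{t-j}\le\frac2{\beta_{\rm sq}}\sum_j\ln\frac{W_j}{(1-\beta_{\rm sq})W_{j-1}}.$$
The last sum is at most $\ln(1+CT/\lambda^2)+2\beta_{\rm sq}T\le C\iota$. Summing over coordinates yields $\sum_ts_t^2\le C\eta^2dT\le C\theta^2\beta$.

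Since $\hat v_t\ge(1-\alpha_t^{\rm sq})\hat v_{t-1}$, a diagonal entry of $H_t$ increases by at most $\alpha_t^{\rm sq}/\rho$ at step $t$. It stays in $[0,1/\rho]$, and $\sum_t\alpha_t^{\rm sq}\le C\iota$. Its total variation is therefore at most $C\iota/\rho$. Summing over the $d$ entries proves the second bound.

The bound on $D_t$ follows by direct summation in tuning I and by Cauchy–Schwarz in tuning II. The bound on $\Phi$ follows because $\Phi$ is $C$-Lipschitz. ∎

### C.2 Proof of Lemma 4.4

Number the warm-start steps $1-N,\dots,0$, with $x_j=x_1$ for those indices. Fix $t$. Put $\tau=t-N$ if $t>N$, and $\tau=1-N$ otherwise.

Let $\bar y_\tau=y_\tau^*$ and $\bar y_{j+1}=S_{x_\tau}(\bar y_j)$, using the algorithm's batches. By (P3), $\bar y_j-y_\tau^*$ is $C\sqrt q$-sub-Gaussian given $\mathcal F_\tau$. By (5), for $\tau\le j\le t$,
$$\|y_j-\bar y_j\|\le(1-\beta)^{j-\tau}\|y_\tau-y_\tau^*\|+\kappa D_t.\tag{8}$$
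Coupling $\bar y$ with a stationary chain also gives
$$\|\mathbb E_\tau h(x_\tau,\bar y_j)-\bar h(x_\tau)\|\le C(1-\beta)^{j-\tau}.\tag{9}$$

**The centered term.** For $t>N$, define
$$e_t=\sum_{j=\tau}^ta_{t,j}\nu_j+\sum_{j=\tau}^ta_{t,j}\big(h(x_\tau,\bar y_j)-\mathbb E_\tau h(x_\tau,\bar y_j)\big).$$
Then $\mathbb E_\tau e_t=0$. Since $\sum_ja_{t,j}^2\le\alpha_t\le2\beta$, (P1) shows that the first sum is $C\sqrt q$-sub-Gaussian given $\mathcal F_\tau$. So is the second, by the triangle inequality and the Lipschitz property of $h$.

Let $\mathcal E$ be the event that, for all $t\le T$,
$$\|\nu_t\|\le C\sigma\sqrt\iota,\qquad\|\bar y_t-y_\tau^*\|\le C\sqrt{q\iota},\qquad\|e_t\|\le C\sqrt{q\iota}\ \text{ if }t>N.$$
A union bound gives $\Pr(\mathcal E)\ge1-\delta/2$.

**Tracking.** On $\mathcal E$, (8) implies
$$\|y_t-y_t^*\|\le q\|y_\tau-y_\tau^*\|+2\kappa D_t+C\sqrt{q\iota}.$$
Suppose that $\|y_\tau-y_\tau^*\|\le1+\|y_{\rm init}-y_1^*\|$, which is true for $\tau=1-N$. Then
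$$\|y_t-y_t^*\|\le C(\sqrt{q\iota}+D_t)\le C\theta\iota<\min\{1,r/2\}.$$
By induction this holds for all $t\le T$. Together with (4), it gives the bound on $\|\hat g_t-\nabla_t\|$.

**The remainder.** By (4),
$$R_t=\sum_{j<\tau}a_{t,j}\big(\hat g_j-\bar h(x_\tau)\big)+\sum_{j=\tau}^ta_{t,j}\Big(b_j+h(x_j,y_j)-h(x_\tau,\bar y_j)+\mathbb E_\tau h(x_\tau,\bar y_j)-\bar h(x_\tau)\Big).$$
The first sum has total weight at most $2(1-\beta)^N\le2q$. For the second, apply (8) and (9) together with
$$\sum_{j=\tau}^ta_{t,j}(1-\beta)^{j-\tau}=(N+1)\alpha_t(1-\beta)^N\le Ce^{-N\beta/2}\le Cq.$$
This gives $\|R_t\|\le C(q+D_t)$. ∎

### C.3 Proof of Lemma 4.5

Work on $\mathcal E$. For $t>N$, write $h_t=\bar h(x_{t-N})$. Lemma 4.3 gives
$$\|h_t-\nabla_t\|\le C(\sqrt q+D_t).\tag{10}$$

**Tuning I.** We use
$$2\langle\nabla_t,u_t\rangle=\|\nabla_t\|_{H_t}^2+\|\hat m_t\|_{H_t}^2-\|\hat m_t-\nabla_t\|_{H_t}^2,\qquad\|\hat m_t\|_{H_t}^2\ge\lambda\|u_t\|^2.$$
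With smoothness, Lemma 4.4 and (10), these give for $t>N$
$$\Phi(x_{t+1})-\Phi(x_t)\le-\frac\eta2\|\nabla_t\|_{H_t}^2-\frac{s_t^2}{2\theta\beta}+C\theta\beta(q\iota+D_t^2)+Cs_t^2.$$
Sum over $N<t\le k$. We have $\beta qT\le8$, and Lemma C.1 gives $\sum_{t\le N}s_t^2/(\theta\beta)\le C\theta\iota$. By (2), for small $c$ the terms $C\theta\beta D_t^2+Cs_t^2$ sum to at most $\sum_{t\le k}s_t^2/(4\theta\beta)$. Hence
$$\Phi(x_{k+1})+\frac\eta2\sum_{t=N+1}^k\|\nabla_t\|_{H_t}^2+\frac1{4\theta\beta}\sum_{t\le k}s_t^2\le\Delta+Cc.\tag{11}$$

**Tuning II.** Lemma 4.3 gives
$$\bar\Phi(x_{t+1})-\bar\Phi(x_t)\le-\eta\langle h_t,u_t\rangle+C(q+D_t)s_t.$$
By (1), $u_t=H_t(h_t+e_t+R_t+\rho u_t)$. Young's inequality and (7) yield
$$\langle h_t,u_t\rangle\ge\tfrac12\|h_t\|_{H_t}^2+\langle H_th_t,e_t\rangle-\|R_t\|^2/\rho-\rho\|u_t\|^2.$$
Since $\eta/\rho=\theta\beta$, another use of Young's inequality gives
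$$\bar\Phi(x_{t+1})-\bar\Phi(x_t)\le-\frac\eta2\|h_t\|_{H_t}^2-\eta\langle H_th_t,e_t\rangle+C\Big[\theta\beta(q^2+D_t^2)+\frac{s_t^2}{\theta\beta}\Big].\tag{12}$$
Here $\beta Tq^2\le8d\Lambda^2q^2/\varepsilon^4\le8$. By (2) and Lemma C.1, the brackets sum to at most $C\theta$.

To bound the middle term, put $H_t'=H_{t-N-1}$. The vector $H_t'h_t$ is $\mathcal F_{t-N}$-measurable. Along each residue class of $t$ modulo $N+1$, the terms $\langle H_t'h_t,e_t\rangle$ are therefore martingale differences.

Apply (P2) and Ville's inequality in each class, with multiplier $\varepsilon\rho/(Cq)$, and take a union bound. This step does not condition on $\mathcal E$. With probability at least $1-\delta/2$, for all $k\le T$,
$$-\sum_{t=N+1}^k\langle H_t'h_t,e_t\rangle\le\frac{\varepsilon\rho}4\sum_{t=N+1}^k\|H_t'h_t\|^2+\frac{CNq\iota}{\varepsilon\rho}.$$
On $\mathcal E$ we also have
$$\rho\|H_t'h_t\|^2\le\|h_t\|_{H_t}^2+C\|H_t-H_t'\|,\qquad|\langle(H_t-H_t')h_t,e_t\rangle|\le C\varepsilon\sqrt\iota\,\|H_t-H_t'\|.$$
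Lemma C.1 gives $\eta\sum_t\|H_t-H_t'\|\le C\eta Nd\iota/\rho\le C\theta d\iota^2$. Combining these bounds,
$$-\eta\sum_{t=N+1}^k\langle H_th_t,e_t\rangle\le\frac\eta4\sum_{t=N+1}^k\|h_t\|_{H_t}^2+C\theta\iota^3d\varepsilon.$$
Now sum (12), and use $d\varepsilon\le1$, $\theta\iota^3=c$ and $|\bar\Phi-\Phi|\le C\varepsilon$. This gives
$$\Phi(x_{k+1})+\frac\eta4\sum_{t=N+1}^k\|h_t\|_{H_t}^2\le\Delta+Cc.\tag{13}$$

**Final bound.** For small $c$, Lemma C.1 with (11) or (13) shows that $\Phi(x_t)<\Delta+1$. In both tunings $\sum_ts_t^2\le C\theta\beta$, so (2) gives $\sum_tD_t^2\le C/\beta\le CT\varepsilon^2$. Finally, (7), (10) and $A_t\ge\Lambda^2$ give
$$\sum_{t=N+1}^T\frac{\|\nabla_t\|^2}{\sqrt{A_t}}\le\frac C\eta+\frac C\Lambda\sum_t(q+D_t^2)\le\frac{CT\varepsilon^2}{\theta\Lambda}.\qquad∎$$

### C.4 Proof of Theorem 4.1

Work on the event of Lemma 4.5, on which (3) holds. We bound $A_t$ by a recursion of the kind used by Wang et al. (2023).

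Put $Z_t=(\|\hat g_t\|^2+\Lambda^2)/\sqrt{A_t}$. Lemma 4.4 gives $\|\hat g_t\|^2\le C(\|\nabla_t\|^2+\iota\Lambda^2+D_t^2)$. By Lemma 4.5 and $\varepsilon\le\Lambda$, it follows that $\sum_{t>N}Z_t\le CT\Lambda/\theta$.

Divide the identity $A_t=(1-\alpha_t^{\rm sq})A_{t-1}+\alpha_t^{\rm sq}(\|\hat g_t\|^2+\Lambda^2)$ by $\sqrt{A_t}$, and use $A_t\ge(1-\alpha_t^{\rm sq})A_{t-1}$. For $t>T/4$ we have $\beta_{\rm sq}\le\alpha_t^{\rm sq}\le2\beta_{\rm sq}$, so
$$\sqrt{A_t}\le(1-\beta_{\rm sq}/2)\sqrt{A_{t-1}}+2\beta_{\rm sq}Z_t.$$
Unroll this from time $T/4\ge N$, where $A_{T/4}\le C$, and sum:
$$\sum_{t>T/2}\sqrt{A_t}\le CTe^{-\iota}+4\sum_{t>T/4}Z_t\le CT\Lambda/\theta.$$
Cauchy–Schwarz and Lemma 4.5 now give
$$\frac2T\sum_{t>T/2}\|\nabla_t\|\le\frac{C\varepsilon}\theta=C\theta\epsilon\le\epsilon.$$

If $B=1$, then $\Lambda\ge1$ and $A_t\le C$. Hence $\frac1T\sum_{t\le T}\|\nabla_t\|^2\le CN/T+C\varepsilon^2/\theta\le\epsilon^2$.

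The number of oracle calls is $O(BTQ^2)=\widetilde O(\Lambda/(q\rho\epsilon^2))$. This is $\widetilde O(\Lambda^2\lambda^{-2}\epsilon^{-4})$ in tuning I. It is $\widetilde O(d\Lambda^2(1+\Lambda\sqrt d)\epsilon^{-6})$ in tuning II, where $\Lambda\le2/\sqrt B$. Lemma A.1 completes the proof. ∎

## Appendix D: Proof of the Lower Bound (Theorem 4.2)

In the main construction, one noisy coordinate keeps a derivative of $2\epsilon$ and descends slowly. Meanwhile, lower-level error pushes the other coordinates uphill and restores the lost objective value. As in Drori and Shamir (2020), we fit the objective to a prescribed trajectory. Case 4 uses transport by state-dependent noise, a mechanism known from Büttiker (1987).

### D.1 Technical Definitions and Useful Notations

Notation is local to this appendix, and all constants $C$ are absolute. Put
$$\varepsilon=2\epsilon,\qquad\sigma=\max\{B^{-1/2},\varepsilon\},\qquad n=d-1,\qquad L=\ln(1/\varepsilon),\qquad\Gamma=C_1L^3,$$
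$$b=\frac{2\Gamma\varepsilon^2}{\sigma\sqrt n},\qquad V=\frac{\eta\sqrt n\,b}{b+\lambda\sqrt n},\qquad T_*=\Big\lfloor\frac1{Bb^2\min\{\varepsilon^2,b\}}\Big\rfloor,$$
where $C_1$ is a large absolute constant. For small $\epsilon_0$,
$$\lambda\sqrt n\le b\le\tfrac12,\qquad\tfrac12\eta\sqrt n\le V\le\eta\sqrt n,\qquad T_*\le\varepsilon^{-8}.$$

We show that, with probability at least $1/2$, $\|\nabla\Phi(x_t)\|\ge\varepsilon$ for all $t\le T_*+1$. Reaching an $\epsilon$-stationary iterate then takes at least
$$B(T_*+1)\ge\frac{\sigma^2d\,(1+\sigma\sqrt d)}{C\,\Gamma^3\varepsilon^6}$$
oracle calls. Since $\sigma^2\ge1/\bar B$, this proves the theorem.

Every instance starts at $x_1=0$ and depends on $x$ only through the first coordinate $x^{(1)}$ and $z=n^{-1/2}\sum_{i\ge2}x^{(i)}$. If the estimated $z$-derivative equals $-b$ at every step, bias correction gives
$$z_t=(t-1)V\qquad\text{for all }\beta,\beta_{\rm sq}.\tag{14}$$

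Fix two smooth functions:

- $\psi$ is supported in $(-\frac14,\frac14)$, with $\psi(0)=1$ and $\psi'(0)=-1$.
- $\chi$ is odd, equals the identity on $[-2,2]$, has compactly supported derivative, and satisfies $|\chi''|\le1/6$.

All lower-level samples below are $\frac12$-strongly convex in $y$ and have bounded second and third derivatives. Let $l\ge2$ be a common absolute smoothness constant. Unless specified otherwise, $F=f$, $G=\frac12\|y\|^2$ and $y_{\rm init}=0$.

### D.2 The Noisy Coordinate

If $B\le\varepsilon^{-2}$, let $\xi\in\{\pm1\}$ have mean $\varepsilon$. Otherwise let $\xi=\varepsilon$.

**Lemma D.1.** Feed scalar Adam with independent batch means $\hat g_t$ of $\xi$. With probability at least $3/4$,
$$\sum_{t\le k}u_t\le\Gamma k\varepsilon/\sigma+1/\varepsilon\qquad\text{for all }k\le T_*.$$

*Proof.* If $B>\varepsilon^{-2}$, then $u_t\le1=\varepsilon/\sigma$. Otherwise $\mathbb E\hat g_t^2\ge\sigma^2$ and $\mathbb E\hat g_t^4\le C\sigma^4$.

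Independent nonnegative variables satisfy $\Pr(\sum X_j\le\mathbb E\sum X_j-s)\le\exp(-s^2/(2\sum\mathbb EX_j^2))$. Hence $\Pr(\hat v_t\le\sigma^2/2)\le\exp(-1/(C\alpha_t^{\rm sq}))$. With Hoeffding's inequality and a union bound, the following holds for all $t\le T_*$ with probability at least $7/8$:
$$\hat g_t^2\le CL\sigma^2,\qquad\text{and}\qquad\hat v_t\ge\sigma^2/2\ \text{ whenever }\alpha_t^{\rm sq}\le1/(CL).$$
At the remaining times, $\beta_{\rm sq}\le\beta$ gives $a_{t,j}\le a_{t,j}^{\rm sq}/\alpha_t^{\rm sq}\le CLa_{t,j}^{\rm sq}$. So on this event,
$$\sum_ja_{t,j}\hat g_j^2\le CL\hat v_t\qquad\text{for all }t\le T_*.\tag{15}$$
If $B=1$, (15) holds for every $\beta_{\rm sq}$, because $\hat g_j^2=\hat v_t=1$.

The event depends only on the magnitudes $|\hat g_j|$, so condition on them. The signs remain independent, and
$$\mathbb E\big[\hat g_j\,\big|\,|\hat g_j|\big]=|\hat g_j|\tanh(B|\hat g_j|\operatorname{artanh}\varepsilon)\le2B\varepsilon\hat g_j^2.$$
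Write $\sum_{t\le k}u_t=\sum_jw_j\hat g_j$, where $w_j=\sum_{t=j}^ka_{t,j}/(\sqrt{\hat v_t}+\lambda)$ is now fixed. By (15), the conditional mean of this sum is at most $CL^{3/2}k\varepsilon/\sigma$.

Since $\sum_{t=j}^ka_{t,j}\le2+\ln k$, Cauchy–Schwarz and (15) give $\sum_jw_j^2\hat g_j^2\le CL^2k$. By Hoeffding's inequality, with conditional probability at least $7/8$, the deviation is at most
$$CL^{3/2}\sqrt k\le C^2L^3k\varepsilon+1/\varepsilon$$
for all $k\le T_*$. Taking $C_1$ large proves the lemma. ∎

Cases 3–5 below have $\eta\le1$ and use
$$F=\mathcal T\big(\varepsilon x^{(1)}+\varphi(z)\big)+K(z,y)+(\xi-\varepsilon)x^{(1)}.\tag{16}$$
The components satisfy the following:

- $\varphi(0)=0$, and $\varphi'$ is bounded and Lipschitz.
- $K$ and its first two derivatives are bounded.
- $\mathcal T$ is bounded below, has two bounded derivatives, and equals the identity on $[-C_2,\infty)$ for a large absolute constant $C_2$.

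The lower level does not involve $x^{(1)}$. While the argument of $\mathcal T$ exceeds $-C_2$, we have $\|\nabla\Phi\|\ge\varepsilon$, and the run agrees with the run for $\mathcal T=\mathrm{id}$. In that run, $x^{(1)}$ evolves separately from $(z,y)$. Lemma D.1 and $bV\ge\Gamma\eta\varepsilon^2/\sigma$ give $\varepsilon x_t^{(1)}\ge-bV(t-1)-1$ with probability at least $3/4$.

It therefore suffices to show, for $\mathcal T=\mathrm{id}$ and with probability at least $3/4$, that
$$\varphi(z_t)\ge bV(t-1)-C\qquad\text{for all }t\le T_*+1.\tag{17}$$

### D.3 The Hard Instances

**Case 1: $\eta\sqrt n>1$.** Let $V_1=\eta\sqrt n/(1+\lambda\sqrt n)\ge1/2$ and $f=\sum_{j\in\mathbb Z}\psi(z-jV_1)$. By induction, $z_t=(t-1)V_1$, and the $z$-derivative is $-1$ at every iterate.

In the remaining cases $\eta\sqrt n\le1$, so $V\le1$.

**Case 2: $\gamma\ge B\varepsilon^2$.** Let $\zeta$ be uniform on the unit sphere of $\mathbb R^{d_y}$, and consider
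$$G=\tfrac12\|y\|^2-\varsigma(z)\chi(\langle\zeta,y\rangle),\qquad0\le\varsigma\le3.\tag{18}$$
By symmetry, $g=\frac12\|y\|^2$ and $y^*=0$. As $d_y\to\infty$, the inner product of a fresh $\zeta$ with an independent bounded vector tends to zero in probability. So while $\|y_t\|<2$,
$$\|y_{t+1}\|^2=(1-\gamma)^2\|y_t\|^2+\gamma^2\varsigma(z_t)^2/B+o_{\Pr}(1).\tag{19}$$

Take $\varsigma^2=(2-\gamma)B\varepsilon^2/\gamma\le2$ and $\|y_{\rm init}\|=\varepsilon$. Then $\varepsilon^2$ is a fixed point of the limit of (19). For large $d_y$, with probability at least $1/2$, we have $\|y_t\|^2>\varepsilon^2/2$ throughout the warm start and the next $T_*$ steps.

Let $f=\varepsilon^2\psi(x^{(1)}/\varepsilon)\,\psi(\|y\|^2/\varepsilon^2)$, whose Hessian is bounded by $C$. This function vanishes near every visited point. Hence $\hat g_t=0$ and $x_t=0$, whereas $\|\nabla\Phi(0)\|=\varepsilon$.

**Case 3: $V\ge b\gamma$.** Identify $y\in\mathbb R^2$ with a complex number, and apply $\chi$ coordinate-wise. For $a\in\mathbb C$ chosen below, use (16) with
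$$G=g=\tfrac12|y|^2-\langle e^{iz},\chi(y)\rangle,\qquad K=\langle iae^{iz},\chi(y)\rangle,\qquad y_{\rm init}=1.$$
Then $y^*=e^{iz}$, $y_1=1$ and $|y_t|\le1$. Along the run, $P=p_QI$ with $p_Q=1-(1-1/l)^Q\in[1/l,1]$. Writing $w_t=y_te^{-iz_t}$, the estimated $z$-derivative is
$$\varphi'(z_t)-\langle a,w_t-p_Q\rangle.\tag{20}$$

Along the trajectory (14), $w_1=1$ and $w_{t+1}=e^{-iV}((1-\gamma)w_t+\gamma)$. Put
$$\varpi=(1-\gamma)e^{-iV},\qquad w_\infty=\frac\gamma{e^{iV}-1+\gamma}.$$
Then $w_t-w_\infty=\varpi^{t-1}(1-w_\infty)$, with $|w_\infty|\le1$ and $|1-\varpi|\ge\sin V\ge V/2$. It follows that
$$|w_{t+1}-w_t|\le|w_2-w_1|\le V,\qquad V\Big|\sum_{t=j}^k(w_t-w_\infty)\Big|\le8.\tag{21}$$
Taking the imaginary part of the numerator below gives
$$|w_\infty-p_Q|=\frac{|\gamma(1-p_Q)-p_Q(e^{iV}-1)|}{|e^{iV}-1+\gamma|}\ge\frac{p_Q\sin V}{V+\gamma}\ge\frac b{4l}.$$
So we can choose $|a|\le8l$ with $\langle a,w_\infty-p_Q\rangle=2b$.

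Define $\varphi'((t-1)V)=b+\langle a,w_t-w_\infty\rangle$. Interpolate linearly, and extend by a constant for $z<0$. By (21), $\varphi'$ is bounded and $8l$-Lipschitz. With this choice (20) equals $-b$, so by induction the run does follow (14). The trapezoid formula and (21) give $\varphi(z_t)\ge bz_t-8|a|$, which is (17).

**Case 4: $V<b\gamma$ and $\gamma\ge Bb$.** Let $\varrho(z)=2+\cos(z-V/2)$. Use (18) with $\|y_{\rm init}\|^2=b\varrho(0)$ and
$$\varsigma(z)^2=\frac{Bb}\gamma\Big[(2-\gamma)\varrho(z)+\frac{\varrho(z+V)-\varrho(z)}\gamma\Big].$$
Since $V/\gamma\le1/2$, the bracket lies in $[1/2,7]$ and has bounded derivatives. Hence $\varsigma\le3$, and its first three derivatives are bounded. By construction,
$$(1-\gamma)^2b\varrho(z)+\gamma^2\varsigma(z)^2/B=b\varrho(z+V).\tag{22}$$

In (16), take
$$K=-4\sin(z-V/2)\,\chi(\|y\|^2),\qquad\varphi'(z)=-b+4b\varrho(z)\cos(z-V/2).$$
The periodic function $\varphi'$ has mean $b$, so $\varphi(z)\ge bz-C$.

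While $\|y_t\|^2<2$, the estimated $z$-derivative is
$$-b+4\cos(z_t-V/2)\big(b\varrho(z_t)-\|y_t\|^2\big)+o_{\Pr}(1).$$
The last term comes from the second-order part of the estimator, which is an average of bounded multiples of $\langle\zeta^{(0)},y_t\rangle$.

Since $\varrho(V)=\varrho(0)$, (19) and (22) show that the warm start preserves $\|y\|^2=b\varrho(0)$ in the limit $d_y\to\infty$. Adam's update is continuous in its inputs because $\lambda>0$. Also $b\varrho\le3/2<2$. Induction over the finite horizon therefore gives, in probability,
$$z_t\to(t-1)V,\qquad\|y_t\|^2\to b\varrho((t-1)V).$$
Thus (17) holds with probability at least $3/4$ for large $d_y$.

**Case 5: none of the above.** Now $V<b\gamma$ and $\gamma<B\min\{\varepsilon^2,b\}$. Hence $bVT_*\le b^2\gamma T_*\le1$, and (17) holds with $\varphi=K=0$. ∎

## Appendix E: Comparison Table

The table lists oracle complexities of AdamBO up to logarithms. The last two rows assume $\epsilon\le1/d$, and their lower bounds hold under the conditions of Theorem 4.2.

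| Result | Batch size | Upper bound | Matching lower bound |
|---|---|---|---|
| Gong et al. (2025), as reported | $1$ | $\lambda^{-2}\epsilon^{-4}$ | not given |
| Theorem 4.1 (I) | $\epsilon^{-2}$ | $\epsilon^{-4}+\lambda^{-2}\epsilon^{-2}$ | not claimed |
| Theorem 4.1 (II) | $1$ | $d^{3/2}\epsilon^{-6}$ | Theorem 4.2 |
| Theorem 4.1 (II) | $\epsilon^{-2}$ | $d\epsilon^{-4}$ | Theorem 4.2 |
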